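# Testing Low Rank Matrices in Three Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many rounds of adaptivity are needed to test whether a matrix has rank at most $d$ or is $\epsilon$-far from every such matrix. Li, Wang and Woodruff (KDD 2014) gave a one-sided tester that reads $O(d^2/\epsilon)$ entries in $\Theta(d)$ rounds, and proved that a single round cannot achieve this bound. We show:

- Three rounds and $O(d^2/\epsilon)$ queries suffice, with one-sided error, for every $d$, every field and all matrix dimensions.
- In two rounds, a one-sided tester for real matrices needs $\Omega\big((d^2\log^{1/3}(1/\epsilon)+d^{3/2}\log^{1/2}(1/\epsilon))/\epsilon\big)$ queries for every $d\ge21$. A matching algorithm shows that the complexity is $\Theta((d^2/\epsilon)\log^{1/3}(1/\epsilon))$ whenever $d\ge\log^2(1/\epsilon)$.
- For every fixed $d\ge2$, two rounds cannot achieve $O(1/\epsilon)$ queries even with two-sided error. Three rounds are therefore optimal.

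**Keywords:** property testing, matrix rank, rounds of adaptivity, query complexity

## 1. INTRODUCTION

Many methods of data analysis assume that their input is a low rank matrix with a few corrupted entries. Property testing offers a quick check of such an assumption. In the Rank problem, an algorithm queries entries of a matrix $A\in\mathbb F^{m\times n}$. It must accept if $\operatorname{rank}A\le d$. It must reject if $A$ is *$\epsilon$-far from rank $d$*, meaning that $A$ differs from every matrix of rank at most $d$ in at least an $\epsilon$-fraction of its entries. In each case it must be correct with probability at least $2/3$. It is *one-sided* if in the first case it accepts with probability 1.

When an entry is the outcome of an experiment or a request to remote storage, many entries can be obtained in parallel, but each batch costs a delay. An *$r$-round* algorithm issues $r$ batches of queries, each depending only on the answers to earlier batches. One round is the same as non-adaptivity. Canonne and Gur [2] initiated the general study of this resource in property testing.

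Krauthgamer and Sasson [7] solved Rank in one round with $O(d^2/\epsilon^2)$ queries. Li, Wang and Woodruff [8] reduced the number of queries to $O(d^2/\epsilon)$. Their algorithm grows a nonsingular submatrix by one row and column at a time, so batching its queries gives $\Theta(d)$ rounds, and two when $d=1$. They also proved that one round requires $\Omega(\log(1/\epsilon)/\epsilon)$ queries. Balcan, Li, Woodruff and Zhang [1] later showed that the one-round complexity is $d^2/\epsilon$ up to polylogarithmic factors. To our knowledge, the sequential algorithm of [8] is still the only published way to reach $O(d^2/\epsilon)$. See [9] for a recent account and an application of it.

This leaves three questions.

1. Must the number of rounds grow with $d$ if only $O(d^2/\epsilon)$ queries are allowed?
2. What is the query complexity with a single adaptive step, that is, with two rounds?
3. Can two-sided error save a round?

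**Our Contributions:** We answer the first and third questions. We answer the second for one-sided algorithms when $d\ge\log^2(1/\epsilon)$.

*Results for Three Rounds:*

1. We achieve the $O(d^2/\epsilon)$ bound of [8], with one-sided error, in three rounds (Theorem 1). We do not need the assumption $\min(m,n)=\omega(d/\epsilon)$ made there.

*Results for Two Rounds:*

1. For every $d\ge21$, a one-sided algorithm must exceed $d^2/\epsilon$ by a factor $\Omega(\log^{1/3}(1/\epsilon))$. For constant $d\ge 21$ the factor is $\Omega(\log^{1/2}(1/\epsilon))$ (Theorem 2).
2. The factor $\log^{1/3}(1/\epsilon)$ is attained when $d\ge\log^2(1/\epsilon)$ (Theorem 3).
3. For every $d\ge2$, even a two-sided algorithm needs $\Omega(\log^*(1/\epsilon)/\epsilon)$ queries (Theorem 4).

We do not determine the exact two-round complexity for smaller $d$ or for two-sided error.

Several ingredients come from earlier work. Solving a random subproblem and then collecting its violators is Clarkson's method [3], and Lemma 1 is a leave-one-out argument in the style of [6]. Sampling rows according to a residual is a Hamming analogue of adaptive sampling [4]. Planting a rectangle of random aspect ratio is due to [8], and staircase query patterns appear in [8, 1].

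**Paper Outline:** Section 2 presents the three-round algorithm. Section 3 proves the lower bound for one-sided two-round algorithms, and Section 4 gives the matching algorithm. Section 5 treats two-sided error.

## 2. THREE-ROUND ALGORITHM FOR RANK PROBLEM

Throughout, $d\ge1$, $0<\epsilon\le1/2$, logarithms are binary, and query bounds hold in the worst case. For lists $R,C$ of indices, possibly with repetitions, $M_{R,C}$ is the corresponding submatrix of $M$. We write $+$ for concatenation of lists. Uniform samples are drawn independently with replacement.

*Definition 1.* Fix a matrix $M$ and lists $R,C$. A row $x$ is *new* for $(R,C)$ if $\operatorname{rank}M_{R+x,C}>\operatorname{rank}M_{R,C}$. New columns are defined symmetrically. A pair $(x,y)$ is a *surprise* if neither $x$ nor $y$ is new, but $\operatorname{rank}M_{R+x,C+y}>\operatorname{rank}M_{R,C}$.

Let $M_{I,J}$ be a largest nonsingular submatrix of $M_{R,C}$. The associated *skeleton* is $\hat M=M_{\cdot,J}(M_{I,J})^{-1}M_{I,\cdot}$, taken to be zero if $I$ is empty. Its rank is $|I|$. For all lists $R',C'$, the Schur complement formula gives

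$$\operatorname{rank}M_{I+R',J+C'}=|I|+\operatorname{rank}(M-\hat M)_{R',C'}.\tag{1}$$

In particular, if $M_{x,y}\ne\hat M_{x,y}$, then $x$ is new, $y$ is new, or $(x,y)$ is a surprise.

Our first round builds a skeleton that is wrong on an $O(\sqrt\epsilon)$ fraction of the entries. The second round samples its errors. So few are found that the third round can read the entire submatrix they span.

**Algorithm 1** Three-round algorithm

1. Set $s=\lceil25(d+1)/\sqrt\epsilon\rceil$ and $N=\lceil600(d+1)/\epsilon\rceil$.
2. *(Round 1.)* Read the submatrix on $s$ uniform rows and $s$ uniform columns. Reject if its rank exceeds $d$. Otherwise form its skeleton $\hat A$, with index lists $I,J$, and define $S=A-\hat A$.
3. *(Round 2.)* Draw two lists of $N$ uniform positions. Evaluate $S$ at each position $(x,y)$ by reading $A_{x,J}$, $A_{I,y}$ and $A_{x,y}$. Call the position a *hit* if $S_{x,y}\ne0$.
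4. Let $R$ consist of the rows of the hits in the first list and $s$ fresh uniform rows. Let $C$ consist of the columns of the hits in the second list and $s$ fresh uniform columns.
5. If there are more than $1200s$ hits, accept.
6. *(Round 3.)* Read $A_{I+R,J+C}$. Reject if its rank exceeds $d$, and accept otherwise.

**LEMMA 1.** *(a) Let $V$ be a fixed subspace, let $v_1,\dots,v_s,v$ be i.i.d. random vectors, and let $V'=V+\operatorname{span}(v_1,\dots,v_s)$. Then*
$$\Pr\{\dim V'\le d\text{ and }v\notin V'\}\le(d+1)/s.$$

*(b) Let $R$ be a fixed list followed by $s$ uniform rows, let $C$ be a fixed list followed by $s$ uniform columns, and let $(x,y)$ be uniform. For every fixed $M$,*
$$\Pr\{\operatorname{rank}M_{R,C}\le d\text{ and }(x,y)\text{ is a surprise}\}\le(d+1)^2/s^2.$$

PROOF. Call a member of a list of vectors *essential* if deleting it lowers the rank of the list. Essential members belong to every basis chosen from the list, so their number is at most the rank.

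For (a), consider a basis of $V$ followed by $v_1,\dots,v_s,v$. On the stated event, this list has rank at most $d+1$ and $v$ is essential. The last $s+1$ vectors are exchangeable, so the probability is at most $(d+1)/(s+1)$.

On the event in (b), $M_{R+x,C+y}$ has rank $\operatorname{rank}M_{R,C}+1\le d+1$, and both its last row and its last column are essential. A matrix of rank at most $d+1$ has at most $(d+1)^2$ pairs consisting of an essential row and an essential column. By symmetry among the $(s+1)^2$ pairs of a random row and a random column, the bound follows. □

**THEOREM 1.** *Over every field and for all $m,n$, Algorithm 1 makes $O(d^2/\epsilon)$ queries in three rounds. It always accepts a matrix of rank at most $d$, and it rejects a matrix that is $\epsilon$-far from rank $d$ with probability at least $0.99$.*

PROOF. The three rounds make at most $s^2$, $2N(2d+1)$ and $(d+1201s)^2$ queries. The algorithm rejects only after reading a submatrix of rank greater than $d$. It remains to bound the probability of accepting an $\epsilon$-far matrix $A$.

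*Acceptance in Step 5.* Apply Lemma 1 to the first round. For uniform $(x,y)$, the probability that Step 2 does not reject and $S_{x,y}\neq0$ is at most
$$\frac{2(d+1)}s+\frac{(d+1)^2}{s^2}\le\frac{3(d+1)}s.$$
Since $N(d+1)\le s^2$, the expected number of hits is at most $6s$. By Markov's inequality, Step 5 accepts with probability at most $0.005$.

*Acceptance in Step 6.* Fix a non-rejecting outcome of the first round. This fixes $S$, and the lists $R$ and $C$ are now independent. Let $\mathcal G$ be the event $|I|+\operatorname{rank}S_{R,C}\le d$. By (1), Step 6 accepts only if $\mathcal G$ holds.

Apply Definition 1 to $S$ and $(R,C)$. Let $T$ be the skeleton of $S$ *with all new rows and all new columns replaced by zero*. This replacement cannot increase the rank. Hence on $\mathcal G$ we have $\operatorname{rank}(\hat A+T)\le d$, so $S$ and $T$ differ in at least an $\epsilon$-fraction of positions. Each such position $(x,y)$ satisfies one of the following:

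- (i) $S_{x,y}\ne0$ and $x$ is new;
- (ii) $S_{x,y}\ne0$ and $y$ is new;
- (iii) $(x,y)$ is a surprise.

Let $(x,y)$ be a fresh uniform position. For (i), condition on $C$ and on the $s$ uniform rows of $R$. Associate with any position $(x',y')$ the vector $S_{x',C}$ if $S_{x',y'}\ne0$, and the zero vector otherwise. The row space of $S_{R,C}$ is spanned by the uniform rows and the $N$ i.i.d. vectors associated with the first list. In case (i), the vector associated with $(x,y)$ lies outside this space. By Lemma 1(a), $\Pr\{\mathcal G\text{ and (i)}\}\le(d+1)/N$.

The same bound holds for (ii). For (iii), condition on the hits and use Lemma 1(b). Altogether,
$$\epsilon\Pr\{\mathcal G\}\le\frac{2(d+1)}N+\frac{(d+1)^2}{s^2}\le\frac\epsilon{300}+\frac\epsilon{625}<0.005\,\epsilon.$$
The total acceptance probability is at most $0.01$. □

## 3. LOWER BOUND FOR RANK PROBLEM FOR TWO-ROUND ALGORITHMS

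We first describe the obstacle informally and record two tools. We then prove the lower bound.

### 3.1 A Hard Input for One-Sided Algorithms

Take a generic matrix $Z^+$ of rank $k$ on rows $X_1\cup X_2$ and columns $Y_1\cup Y_2$, and erase one block:

$$Z=\begin{pmatrix}Z^+_{X_1,Y_1}&0\\ Z^+_{X_2,Y_1}&Z^+_{X_2,Y_2}\end{pmatrix}.$$

Then $Z$ has rank $2k$, although its three nonzero blocks are consistent with rank $k$. A one-sided algorithm must therefore read many of the zeros in $X_1\times Y_2$.

We plant $Z$ in a large matrix, with a random aspect ratio, and cover its nonzero blocks with random matrices of small rank, called *masks*. We add further masks, with nothing beneath them, at other aspect ratios. The first round can locate the masks, and the second can look beneath them. Reading the right zeros then takes a third.

The first lemma lets a mask absorb what it covers.

**LEMMA 2.** *For every finite set $T\subseteq\mathbb F^p$ there is a finitely supported random vector $\xi\in\mathbb F^p$ such that $\xi$ and $\xi+v$ are within total variation distance $0.01$ for all $v\in T$.*

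PROOF. Take $\xi=\sum_{v\in T}c_vv$, where the integers $c_v$ are independent and uniform in $\{1,\dots,100\}$. Adding $v$ replaces $c_v$ by $c_v+1$. □

The second says that a row or column with $D$ queries is useful at only a few scales.

**LEMMA 3.** *(a) For $D\ge0$ we have $\sum_{i\in\mathbb Z}2^i\min(1,D^24^{-i})\le4D$.*

*(b) Suppose that $0<\gamma_{w+1}\le\alpha_w\le\gamma_w\le1$ and $\gamma_{w+1}\le\gamma_w/2$ for $w\in[G]$. In experiment $w$, each of $D$ items is independently marked with probability $\gamma_w$, and each marked item is independently special with probability $\alpha_w/\gamma_w$. For an integer $t\geq1$, let $p_w$ be the probability that more than $t$ items are marked and at least one is special. If $t=1$, or if $\alpha_w=\gamma_w$ for all $w$, then $\sum_wp_w/\alpha_w\le5D/t$.*

PROOF. Assume $D>0$. In (a), the terms with $2^i\le D$ and the terms with $2^i>D$ form two geometric series, each of sum at most $2D$.

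For (b), put $E=D/t$. Then $p_w\le\min(1,E\alpha_w,E^2\alpha_w\gamma_w)$. For $t=1$ this is a union bound over items and over ordered pairs of items. For $\alpha_w=\gamma_w$ it is Markov's inequality applied to $\zeta$ and $\zeta(\zeta-1)$, where $\zeta$ counts the marked items. Hence
$$p_w/\alpha_w\le E\min\big(1/(E\gamma_{w+1}),\,1,\,E\gamma_w\big).$$
These minima sum to at most 2 over the $w$ with $E\gamma_w\le1$, and to at most 2 over the $w$ with $E\gamma_{w+1}\ge1$. At most one $w$ remains. □

### 3.2 An $\Omega\big(\frac{d^2}{\epsilon}\log^{1/3}\frac1\epsilon\big)$ Lower Bound

**THEOREM 2.** *Let $\mathbb F$ be an infinite field, $d\ge21$ and $\epsilon\le1/32$, and let $n$ be sufficiently large in terms of $d$ and $\epsilon$. Every one-sided two-round algorithm for Rank on $2n\times2n$ matrices makes*
$$\Omega\left(\frac{d^2\log^{1/3}(1/\epsilon)+d^{3/2}\log^{1/2}(1/\epsilon)}{\epsilon}\right)$$
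*queries.*

Set $\delta=16\epsilon$, $\ell=\lfloor\log(1/\delta)\rfloor$, $g=\lfloor d/21\rfloor$ and $k=d-8g$. Choose three further parameters as follows.

- If $g^3\ge\ell$, let $W=1$, $h=\lfloor\ell^{1/3}\rfloor$ and $t=\lfloor g/h\rfloor$.
- If $g^3<\ell$, let $W=\lfloor\sqrt{\ell/g^3}\rfloor$, $h=g$ and $t=1$.

Let $G=\lfloor\ell/W\rfloor$. In both cases $ht\le g$ and $h\le G$, at least one of $W,t$ equals 1, and

$$\min(t^2G,\;hWg^2)\ge\tfrac14\max\big(g^2\ell^{1/3},\;g^{3/2}\ell^{1/2}\big).\tag{2}$$

Divide the *scales* $1,\dots,GW$ into $G$ consecutive *windows* of length $W$. Split the rows into top and bottom halves, and the columns into left and right halves. Identify the $2n$ indices with distinct elements of $\mathbb F$. To *sample at rate $p$* is to keep each element independently with probability $p$.

**Algorithm 2** Hard distribution

1. Choose $h$ distinct windows uniformly. Choose one of them uniformly to be the *true* window.
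2. Independently for each chosen window, pick a uniform scale $i$ in it, and set $\alpha=2^{-i}$ and $\beta=\delta2^i$. Let $\alpha^+,\beta^+$ be the largest values of $\alpha,\beta$ over the window. Sample:
   - $X_1$ from the top rows at rate $\alpha$, and $Y_2$ from the right columns at rate $\beta$;
   - $X_2^+$ from the bottom rows at rate $\alpha^+$, and $X_2$ from $X_2^+$ at rate $\alpha/\alpha^+$;
   - $Y_1^+$ from the left columns at rate $\beta^+$, and $Y_1$ from $Y_1^+$ at rate $\beta/\beta^+$.
3. For each chosen window, form the four masks in the table below. Each is zero outside its support.
4. For the true window, let $Z^+_{x,y}=\sum_{e=0}^{k-1}x^ey^e$ on $(X_1\cup X_2)\times(Y_1\cup Y_2)$, and let $Z^+$ be zero elsewhere. Obtain $Z$ from $Z^+$ by zeroing $X_1\times Y_2$.
5. Output $A=Z+M$, where $M$ is the sum of all the masks.

| Mask | Support | Entries on the support |
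|---|---|---|
| outer | $X_2^+\times{}$all columns | each column is a polynomial in $x$ of degree $<t$ |
| outer | top rows${}\times Y_1^+$ | each row is a polynomial in $y$ of degree $<t$ |
| inner | $X_2\times(Y_1\cup Y_2)$ | each row is a polynomial in $y$ of degree $<t-1$ |
| inner | $X_1\times Y_1$ | each column is a polynomial in $x$ of degree $<t-1$ |

The inner masks vanish when $t=1$. In all cases $\operatorname{rank}M\le4ht\le4g$.

Let $\omega$ denote the choices in Steps 1 and 2. Polynomial coefficients are drawn for every window and every row or column, whether used or not. The vector of outer coefficients, the vector of inner coefficients and $\omega$ are independent. The two coefficient distributions are finitely supported and are specified in the proof of Lemma 6. When no window is named, the sets are those of the true window.

**LEMMA 4.** *With probability at least $0.99$, $A$ is $\epsilon$-far from rank $d$.*

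PROOF. For large $n$, with probability at least $0.99$ each of the four blocks $X_a\times Y_b$ has at least $\delta n^2/2=8\epsilon n^2$ entries. Suppose that $B$ differs from $A$ in fewer than $4\epsilon n^2$ entries. Then for at least half of the quadruples $(x_1,x_2,y_1,y_2)\in X_1\times X_2\times Y_1\times Y_2$, the matrices agree at all four positions $(x_a,y_b)$. By averaging, we may shrink the four sets to the size of the smallest while keeping this density.

A theorem of Erdős [5] states that, for fixed $k$ and $c>0$ and all large $v$, every 4-uniform hypergraph with $v$ vertices and at least $cv^4$ edges contains a complete 4-partite hypergraph with parts of size $k$. Hence $A$ and $B$ agree on a submatrix with $k$ indices from each of $X_1,X_2,Y_1,Y_2$. On it $Z$ is block triangular, and each diagonal block is a product of two nonsingular Vandermonde matrices. So $\operatorname{rank}B\ge2k-4g=2d-20g>d$. □

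Fix the coins of a two-round algorithm with at most $q$ queries. Let $Q_1$ be its first batch, and let $Q$ be the union of its two batches.

For a chosen window, call a column *crowded* if it has more than $t$ positions of $Q_1$ in the rows $X_2^+$. Call a top row *crowded* if it has more than $t$ positions of $Q_1$ in the columns $Y_1^+$.

For the true window, a crowded column is *exposed* if it belongs to $Y_1\cup Y_2$ and has a position of $Q_1$ in the rows $X_2$. A crowded row is *exposed* if it belongs to $X_1$ and has a position of $Q_1$ in the columns $Y_1$. Let $\mathcal H$ be the event that fewer than $t$ columns and fewer than $t$ rows are exposed. It depends only on $\omega$.

**LEMMA 5.** $\Pr\{\mathcal H\text{ fails}\}\le10\delta q/(t^2G)$.

PROOF. The true window is uniform among all $G$ windows. Given the scale, a column belongs to $Y_1\cup Y_2$ with probability $\delta/\alpha$, independently of $X_2$ and $X_2^+$. By Lemma 3(b), a column with $D$ positions in $Q_1$ is exposed with probability at most $5\delta D/(tG)$. So the expected number of exposed columns is at most $5\delta q/(tG)$. The same holds for rows, by exchanging $\alpha$ and $\beta$ and reversing the order of the windows. Markov's inequality completes the proof. □

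To *truncate* an inner mask or $Z$, zero its bottom part outside the crowded columns of its window, and zero its top part outside the crowded rows of its window. Let $A^\circ$ be the sum of the outer masks and the truncated inner masks. It does not involve $Z$.

**LEMMA 6.** *The coefficient distributions can be chosen so that the following holds for every $Q_1$ and every $\omega\in\mathcal H$. Given $\omega$, the restrictions of $A$ and $A^\circ$ to $Q_1$ are within total variation distance $0.02$.*

PROOF. Let $A^*$ be $A^\circ$ plus the truncation of $Z$.

First compare $A^*$ with $A^\circ$. In the bottom half, the supports of the truncated $Z$ and of the true window's truncated inner mask meet $Q_1$ only in exposed columns. There are at most $t-1$ of these. For each $x\in X_2$, interpolate $Z_{x,y}$ on them by a polynomial in $y$ of degree $<t-1$. Do the same for each $y\in Y_1$ on the exposed rows. Then on $Q_1$, the matrix $A^*$ equals $A^\circ$ with the inner coefficients shifted by a vector determined by $(Q_1,\omega)$. There are finitely many such vectors. Choose the inner distribution by applying Lemma 2 to them.

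Next compare $A$ with $A^*$. Fix a chosen window and an uncrowded column. What truncation removes from the bottom of this column is supported on $X_2^+$, where the column has at most $t$ positions of $Q_1$. On those positions it agrees with a polynomial in $x$ of degree $<t$. Uncrowded top rows are handled symmetrically. So on $Q_1$, the matrix $A$ equals $A^*$ with the outer coefficients shifted by a vector determined by $Q_1$, $\omega$ and the inner coefficients. Again there are finitely many such vectors, and we choose the outer distribution by Lemma 2.

Each comparison costs at most $0.01$ in total variation. □

If $t>1$, call the crowded top rows and crowded right columns of a window *revealed* for that window. If $t=1$, nothing is revealed. Since $t>1$ implies $W=1$, and hence $X_2=X_2^+$ and $Y_1=Y_1^+$, every revealed member of $X_1$ or $Y_2$ in the true window is exposed.

Call an unrevealed column of $Y_2$ *overloaded* if it has more than $g$ positions of $Q$ in unrevealed rows of $X_1$.

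**LEMMA 7.** *If the first batch is answered according to $A^\circ$, the probability that at least $g$ columns are overloaded is at most $4\delta q/(hWg^2)$.*

PROOF. Condition on the following data:

- the set of chosen windows, their sets $X_2^+$ and $Y_1^+$, and all coefficients;
- for each chosen window, which of its revealed rows lie in its $X_1$, and which of its revealed columns lie in its $Y_2$.

These data determine $A^\circ$, and hence $Q$. They are independent of which chosen window is true. If $W>1$, then $t=1$, and they are also independent of the scales picked within the windows. The true scale $i$ is therefore uniform over $hW$ distinct values. Given $i$, the unrevealed top rows and right columns still enter $X_1$ and $Y_2$ independently, at rates $2^{-i}$ and $\delta2^i$.

Suppose that column $y$ has $D_y$ positions in $Q$. By the second factorial moment bound used in Lemma 3, it is overloaded with probability at most $\delta2^i\min(1,(D_y/g)^24^{-i})$. Average over $i$ using Lemma 3(a), and sum over $y$. The expected number of overloaded columns is at most $4\delta q/(hWg)$. Now apply Markov's inequality. □

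**LEMMA 8.** *If $\mathcal H$ holds and fewer than $g$ columns are overloaded, then some matrix of rank at most $d$ agrees with $A$ on $Q$.*

PROOF. We define a matrix $F$ supported on $X_1\times Y_2$. In the revealed rows, revealed columns and overloaded columns of this block, let $F$ equal $Z^+$. In the remaining rectangle, each column has at most $g$ positions of $Q$. Fill it with a polynomial in $x$ of degree $<g$ that matches $Z^+$ at these positions. Then $\operatorname{rank}F\le2t+2g\le4g$.

The matrix $M+Z^+-F$ agrees with $A$ on $Q$, and its rank is at most $4g+k+4g=d$. □

PROOF OF THEOREM 2. Only finitely many pairs $(A,Q)$ can occur. For each pair that has a completion of rank at most $d$, fix one. With probability 1 over its coins, a one-sided algorithm accepts all these completions. It then accepts $A$ whenever Lemma 8 applies.

The hypothesis of Lemma 8 depends only on $\omega$ and the answers to $Q_1$. By Lemmas 5, 6 and 7, the algorithm rejects the hard distribution with probability at most
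$$\frac{10\delta q}{t^2G}+\frac{4\delta q}{hWg^2}+0.02.$$
By Lemma 4, this probability is at least $0.99\cdot\frac23$. Thus $q=\Omega(\min(t^2G,hWg^2)/\delta)$, and (2) gives the theorem. □

## 4. TWO-ROUND ALGORITHM

We now show that the exponent $1/3$ is correct. Both rounds read a staircase of nested rectangles. The ranks seen in the first staircase bound how many rows still have an error of each size, and these bounds determine the shape of the second.

In this section we reset the parameters:
$$\ell=\lceil\log(1000/\epsilon)\rceil,\quad \eta=2^{-\ell},\quad z=2\ell,\quad k=d+(\ell+1)(z+1),\quad h=\lceil\ell^{1/3}\rceil,\quad t=\lceil k/h\rceil.$$
Note that $(\ell+1)e^{-z}\le\eta$.

The following one-round procedure takes a list $I$ of linearly independent rows of $A$ and positive integers $a_j,b_j$ for $0\le j\le\ell$.

**Algorithm 3** Scan$(I,(a_j),(b_j))$

1. For each $j$, draw a list $P_j$ of $a_j$ uniform rows and a list $T_j$ of $b_j$ uniform columns. Put $R_j=I+P_0+\dots+P_j$ and $C_j=T_j+\dots+T_\ell$, with $R_{-1}=I$ and $C_{\ell+1}$ empty.
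2. Read $A_{R_j,T_j}$ for every $j$. This reveals every $A_{R_j,C_j}$.
3. For $j=0,\dots,\ell$ and each $x\in P_j$ in turn, append $x$ to $I$ if $x$ is new for $(I,C_j)$.
4. Compute
$$u_j=z+\operatorname{rank}A_{R_j,C_j}-\operatorname{rank}A_{R_{j-1},C_j},\qquad v_j=z+1+\operatorname{rank}A_{R_j,C_j}-\operatorname{rank}A_{R_j,C_{j+1}}.$$
5. Set $p_0=e_{\ell+1}=1$. For $0\le j\le\ell$, set $p_{j+1}=2u_j/a_j$ and $e_j=2v_j/b_j$.
6. Reject if $|I|>d$. Otherwise return $I$, $(p_j)$ and $(e_j)$.

The rows in $I$ stay linearly independent, so Scan rejects only if $\operatorname{rank}A>d$.

By induction, after $P_j$ is processed the rows of $A_{I,C_j}$ span the row space of $A_{R_j,C_j}$. So $P_j$ contributes exactly $u_j-z$ rows to $I$. Rearranging the sum gives
$$\sum_j(v_j-z-1)=\operatorname{rank}A_{R_0,C_0}+\sum_{j\ge1}(u_j-z)\le|I|$$
for the final list $I$. Hence, if Scan does not reject,

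$$\sum_ju_j\le k\qquad\text{and}\qquad\sum_jv_j\le k.\tag{3}$$

*Definition 2.* The *level* of a row is the least $j\in\{0,\dots,\ell\}$ such that the row is not new for $(R_j,C_j)$. If there is no such $j$, the level is $\ell+1$.

**LEMMA 9.** *Let $V'$ be spanned by a fixed subspace $V$ and $s$ i.i.d. random vectors. Let $\Delta=\dim V'-\dim V$, and let $\pi$ be the probability that a further sample lies outside $V'$. Then $\pi\le2(\Delta+z)/s$ with probability at least $1-e^{-z}$.*

PROOF. Let $\chi_i$ indicate that the $i$-th vector raises the dimension, and let $\pi_i$ be the probability of this given the earlier vectors. The conditional expectation of $e^{-\chi_i}$ is $1-(1-1/e)\pi_i\le e^{-\pi_i/2}$. Hence $\mathbb E\exp\sum_i(\pi_i/2-\chi_i)\le1$. Since $\pi_i\ge\pi$ and $\sum_i\chi_i=\Delta$, we obtain $\mathbb E\exp(s\pi/2-\Delta)\le1$. Apply Markov's inequality. □

**LEMMA 10.** *With probability at least $0.997$, both of the following hold for a scan.*

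*(a) For every $j$, the fraction of rows of level $j$ is at most $p_j$.*

*(b) Apart from an exceptional set containing at most a $400\eta$ fraction of all rows, each row of level $j$ is within relative Hamming distance $e_j$ of the row space of $A_{I,\cdot}$, where $I$ is the final list.*

PROOF. Condition on $R_{j-1}$ and $C_j$, and apply Lemma 9 to the vectors $A_{x,C_j}$ for $x\in P_j$. Except with probability $e^{-z}$, at most a $p_{j+1}$ fraction of rows are new for $(R_j,C_j)$. These include all rows of level $j+1$. So (a) fails with probability at most $\eta\le0.0005$.

For (b), fix a row $x$. Condition on $R_j$ and $C_{j+1}$, and apply Lemma 9 to the vectors $A_{R_j+x,y}$ for $y\in T_j$. Here $\Delta\le v_j-z$. So except with probability $e^{-z}$, at most an $e_j$ fraction of columns are new for $(R_j+x,C_j)$. Call $x$ exceptional if this fails for some $j$. The expected fraction of exceptional rows is at most $\eta$, so the fraction exceeds $400\eta$ with probability at most $0.0025$.

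Let $x$ be unexceptional and of level $j\le\ell$. Some combination of the rows of $I$ that lie in $R_j$ agrees with row $x$ on $C_j$. This linear relation among the rows $R_j+x$ also holds in every column that is not new for $(R_j+x,C_j)$. It therefore fails on at most an $e_j$ fraction of columns. For level $\ell+1$ the claim is trivial. □

**Algorithm 4** Two-round algorithm

1. *(Round 1.)* Run Scan from the empty list, with $a_j=t2^j$ and $b_j=t2^{\ell-j}$. Let it return $I,(p_j),(e_j)$.
2. For $0\le i\le\ell$, set
$$\phi_i=\sum_{j:\,e_j>2^i\eta}p_j,\qquad a_i'=k2^i,\qquad b_i'=1+\Big\lfloor\frac k\eta\min(2^{-i},\phi_i)\Big\rfloor.$$
3. *(Round 2.)* Run Scan$(I,(a_i'),(b_i'))$. Accept if neither scan rejects.

**THEOREM 3.** *Over every field, Algorithm 4 is a one-sided two-round algorithm for Rank with success probability at least $0.99$. It makes*
$$O\left(\frac{(d+\log^2(1/\epsilon))^2\log^{1/3}(1/\epsilon)}{\epsilon}\right)$$
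*queries.*

PROOF. *Number of queries.* The first scan makes at most $2\sum_ja_jb_j=2(\ell+1)t^2/\eta=O(k^2h/\eta)$ queries. Suppose that it does not reject. Then $p_0e_0$ and $p_{\ell+1}e_{\ell+1}$ are at most $2h\eta$, while $p_je_j=8\eta u_{j-1}v_j/t^2$ for $1\le j\le\ell$. By (3) and the Cauchy–Schwarz inequality, $\sum_j\sqrt{p_je_j}\le6h\sqrt\eta$. Therefore
$$\sum_i\min(1,2^i\phi_i)\le\sum_i\sqrt{2^i\phi_i}\le\sum_j\sqrt{p_j}\sum_{i:\,2^i<e_j/\eta}2^{i/2}\le4\sum_j\sqrt{p_je_j/\eta}\le24h.$$
The number of queries in the second scan is thus at most
$$\sum_i(d+2a_i')b_i'\le3\sum_ia_i'b_i'\le\frac{6k}\eta+\frac{3k^2}\eta\sum_i\min(1,2^i\phi_i)=O(k^2h/\eta).$$

*Correctness.* We have seen that a matrix of rank at most $d$ is never rejected. With probability at least $0.99$, the conclusions of Lemma 10 hold for each scan that is run. We show that if they hold and the algorithm accepts, then $A$ is not $\epsilon$-far.

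Use primes for the quantities of the second scan. Let $\rho(x)$ be the relative distance from row $x$ to the span of the final list $I$. This span has dimension at most $d$, so it suffices to show that the average of $\rho$ is less than $\epsilon$.

Rows that are exceptional in either scan contribute at most $800\eta$ to the average. For the others, note that (3) gives
$$\sum_{i=0}^{\ell+1}2^ip_i'=1+\frac4k\sum_{i=0}^{\ell}u_i'\le5.$$
Consider an unexceptional row $x$, of level $j$ in the first scan and level $i$ in the second.

Case (i): $\rho(x)\le2^i\eta$. Such rows contribute at most $\sum_ip_i'2^i\eta\le5\eta$ in total.

Case (ii): $\rho(x)>2^i\eta$. Then $i<\ell$. The final span contains the span returned by the first scan, so $e_j\ge\rho(x)>2^i\eta$. For a given $i$, the fraction of such rows is therefore at most
$$\min(p_i',\phi_i)\le5\min(2^{-i},\phi_i)\le5\eta b_i'/k.$$
Each of them has $\rho(x)\le e_i'=2v_i'/b_i'$. By (3), they contribute at most $(10\eta/k)\sum_iv_i'\le10\eta$ in total.

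The average of $\rho$ is at most $815\eta<\epsilon$. □

Theorems 2 and 3 together give a tight bound.

**COROLLARY 1.** *Let $\epsilon\le1/32$ and $d\ge\log^2(1/\epsilon)$. The one-sided two-round query complexity of Rank for real matrices, in the worst case over their dimensions, is $\Theta\big((d^2/\epsilon)\log^{1/3}(1/\epsilon)\big)$.*

## 5. LOWER BOUND FOR TWO-SIDED ERROR

A two-sided algorithm may reject without a certificate, so Lemma 8 does not constrain it. We show that it still needs a third round. We use a single mask, and windows so long that locating the mask is of little help.

**THEOREM 4.** *Let $\mathbb F$ be any field, $d\ge2$ and $\epsilon\le1/512$, and let $n$ be sufficiently large in terms of $d$ and $\epsilon$. Every two-round algorithm for Rank on $n\times n$ matrices makes $\Omega(\log^*(1/\epsilon)/\epsilon)$ queries.*

Let $\delta=16\epsilon$, $K_1=2$ and $K_{w+1}=K_w2^{K_w^2}$. Let $G$ be the largest integer with $K_{G+1}\le1/\delta$. Then $G=\Omega(\log^*(1/\epsilon))$ and $\sum_w1/K_w\le1$.

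**Algorithm 5** Hard distributions $\mathcal D_0$ and $\mathcal D_1$

1. Choose $w\in[G]$ uniformly, and then $i\in[K_w^2]$ uniformly.
2. Sample $X^+$ from the rows at rate $1/K_w$, and $X$ from $X^+$ at rate $2^{-i}$. Sample $Y$ from the columns at rate $\delta K_w2^i$.
3. Draw $f\in\mathbb F^n$ from the distribution of Lemma 2 for $T=\{0,1\}^n$. Let $M_{x,y}=f_y$ for $x\in X^+$, and let $M$ be zero elsewhere.
4. Let $Z$ be zero outside $X\times Y$. For $\mathcal D_0$, fill each column of this block with copies of one fair bit, independently for different columns. For $\mathcal D_1$, fill the block with independent fair bits.
5. Output $A=M+Z$.

Every matrix drawn from $\mathcal D_0$ has rank at most $2\le d$.

**LEMMA 11.** *A matrix drawn from $\mathcal D_1$ is $\epsilon$-far from rank $d$ with probability at least $0.99$.*

PROOF. As $n\to\infty$, we have $|X||Y|\ge8\epsilon n^2$ with probability $1-o(1)$. In that case, if $A$ is not $\epsilon$-far, then $Z_{X,Y}$ is within relative distance $1/4$ of a matrix of rank at most $d+1$.

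Over any field, $\mu$ polynomials of degree at most $D$ in $\nu\le\mu$ variables have at most $\binom{\mu D+\nu}{\nu}$ zero patterns [10]. The entries of a matrix of rank at most $d+1$ are quadratic polynomials in the entries of its two factors. Such matrices on $X\times Y$ therefore have $2^{O(dn\log n)}$ zero patterns. By Hoeffding's inequality, each pattern is within distance $1/4$ of the pattern of $Z_{X,Y}$ with probability at most $e^{-|X||Y|/8}$. A union bound completes the proof. □

PROOF OF THEOREM 4. Fix the coins of an algorithm with at most $q$ queries and first batch $Q_1$. A *collision* occurs when it queries two distinct positions of $X\times Y$ in the same column. Until a collision occurs, each newly queried entry of $Z_{X,Y}$ is a fresh fair bit under both distributions. So the two acceptance probabilities differ by at most the probability of a collision under $\mathcal D_0$.

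Call a column of $Y$ exposed if it has at least two positions of $Q_1$ in the rows $X^+$, at least one of which is in the rows $X$. Apply Lemma 3(b) with $t=1$ and $\gamma_w=1/K_w$. It shows that some column is exposed with probability at most $5\delta q/G$.

If no column is exposed, then on $Q_1$ the matrix $A$ equals $M$ with $f$ shifted by a vector in $\{0,1\}^n$ that does not depend on $f$. At a further cost of $0.01$ in total variation, we may therefore answer the first batch according to $M$.

The set of all queries is then determined by $(w,X^+,f)$. Condition on this triple, and let column $y$ receive $D_y$ queries. By Lemma 3(a), the probability of a collision is at most
$$\frac1{K_w^2}\sum_y\sum_i\delta K_w2^i\min(1,D_y^24^{-i})\le\frac{4\delta q}{K_w}.$$
Its average over $w$ is at most $4\delta q/G$.

The acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ thus differ by at most $9\delta q/G+0.01$, and this remains true after averaging over the coins. By Lemma 11, a correct algorithm needs a difference of at least $1/3-0.01$. Hence $q=\Omega(G/\epsilon)$. □

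Combining Theorems 1 and 4 with the results of [8] for $d=1$ determines the number of rounds for every rank.

**COROLLARY 2.** *For real matrices, the least number of rounds in which Rank can be solved with $O(d^2/\epsilon)$ queries for all $\epsilon$ is two when $d=1$, and three for every $d\ge2$. This holds for both one-sided and two-sided error.*

## 6. REFERENCES

[1] M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. In *SODA*, 2019. arXiv:1810.08171.

[2] C. L. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. In *CCC*, 2017. arXiv:1702.05678.

[3] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

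[5] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2:183–190, 1964.

[6] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[7] R. Krauthgamer and O. Sasson. Property testing of data dimensionality. In *SODA*, pages 18–27, 2003.

[8] Y. Li, Z. Wang, and D. P. Woodruff. Improved testing of low rank matrices. In *KDD*, 2014.

[9] M. Parnas. Testing the binary rank with polynomial query complexity. arXiv:2609.10496, 2026.

[10] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14(3):717–735, 2001.
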